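\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Beat}{\mathrm{Beat}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Multicalibeating and Multicalibration Without a Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an online algorithm that calibeats every forecaster in a family $\F$, on every group in a family $\G$, with cumulative error $O(\log(|\F||\G|)+D\log T)$, where $D$ is the number of values the forecaster takes. The same predictions have squared calibration error $O(T^{1/3}\log\log T+\log|\G|)$ on every group. This improves the $\tilde O(\sqrt D\,T^{3/4})$ multicalibeating rate of Lee, Noarov, Pai and Roth. It is new even for one forecaster and one group, where earlier guarantees have either calibeating error $T^{1/3}$ or calibration error $T^{1/2}$. For $k$-dimensional labels, calibeating stays logarithmic and the calibration error is $\tilde O(T^{k/(k+2)})$. We prove that this is optimal up to logarithmic factors, and we extend the upper bounds to Lipschitz proper losses and the log loss.
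\end{abstract}

\section{Introduction}
We study online prediction in which a Learner must be both accurate and calibrated on many overlapping groups. She \emph{calibeats} a forecaster $f$ \cite{FH} if her squared error is nearly as small as that of the best relabeling of $f$ in hindsight. Lee, Noarov, Pai and Roth \cite{LNPR} introduced \emph{multicalibeating}, which asks this for all $f\in\F$ on all groups $g\in\G$. Their Theorem 4.3 achieves it together with multicalibration. After tuning, the cumulative calibeating error is $\tilde O(\sqrt D\,T^{3/4})$ for forecasters with $D$ values. They derive it from a general $O(\sqrt{T\log d})$ regret bound for $d$ objectives, whose order cannot be improved. The multicalibeating theorem can be, and we determine its optimal rates.

Recent work has made progress in the absence of groups. Calibeating alone has optimal rate $\Theta(\log|\F|+D\log T)$ for moderate $D$ \cite{CHJL}, and squared calibration alone is achievable at rate $\tilde O(T^{1/3})$ \cite{FH,FKO}. Chen, Huang, Jordan and Luo \cite{CHJL} asked whether one algorithm can have both. Hu, Tian and Yang \cite{HTY} obtain both up to an additive $\tilde O(T^{1/3})$ in the calibeating error. This settles the question when $D\gtrsim T^{1/3}$ and leaves a polynomial gap for coarser forecasters. The cumulative rates for binary labels are as follows.

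\begin{center}\small
\begin{tabular}{lllc}
\toprule
 & Calibeating & Squared calibration & Groups\\
\midrule
Lee et al.\ \cite{LNPR} & $\tilde O(\sqrt D\,T^{3/4})$ & bucketed guarantee only & yes\\
Foster and Hart \cite{FH}, $|\F|=1$ & $\tilde O(D^{2/3}T^{1/3})$ & $\tilde O(D^{2/3}T^{1/3})$ & no\\
Chen et al.\ \cite{CHJL} & $O(\log|\F|+D\log T)$ & $\tilde O(T^{1/2})$ & no\\
Hu et al.\ \cite{HTY} & $\tilde O(\log|\F|+D+T^{1/3})$ & $\tilde O(T^{1/3})$ & no\\
Theorem~\ref{thm:main} & $O(\log(|\F||\G|)+D\log T)$ & $O(T^{1/3}\log\log T+\log|\G|)$ & yes\\
\bottomrule
\end{tabular}
\end{center}

The two goals appear to conflict. Calibration calls for few distinct predictions, while rounding to a grid of width $\rho$ costs about $\rho^2$ per round in squared error. Our main observation is that this cost is \emph{local}. Against a comparator value $c$, the Learner pays it only when she predicts within $O(\rho)$ of $c$. Elsewhere the curvature of the loss absorbs it. If each grid cell of width $\rho$ is split after $\rho^{-2}$ uses, then every $c$ is charged $O(1)$ per scale, and so $O(\log T)$ in all. Yet only $O(T^{1/3})$ cells are ever created.

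\paragraph{Multiclass Prediction:} With $k+1\ge3$ classes, Chen et al.\ \cite{CHJL} obtain calibration error $\tilde O(T^{k/(k+2)})$ at the price of the same term in the calibeating error. For every fixed $k$, Theorem~\ref{thm:main} removes this term from the calibeating error, on all groups at once.

\paragraph{Other Losses:} We obtain the same calibeating rate for Lipschitz proper losses with binary labels. We also obtain it for the multiclass log loss, together with multicalibration in KL divergence.

\paragraph{Lower Bounds:} In every dimension $k$, any Learner with our calibeating rate has calibration error $\tilde\Omega(T^{k/(k+2)})$. We also show that our rates cannot come from black-box recalibration of a reference predictor, the route taken in \cite{CHJL,HTY}.

\subsection{Additional Related Work}
Our two tools are known. The first is a minimax step in the style of \cite{LNPR}, applied to a mixture of exponential supermartingales. This is the method of defensive forecasting \cite{Vovk,CV}, which also gives fast rates on subsequences when calibration is not required. The second is the splitting rule. Up to a logarithmic factor in its threshold, it is the rule that Huang, Morgenstern, Roth and Zhang \cite{HMRZ} use for instance-adaptive multicalibration (see \cite{HMRZ2} for the multiclass problem), and it is related to zooming in bandits \cite{KSU}. Our contribution is the local charging argument, which shows that such a grid is compatible with optimal calibeating.

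For multicalibration alone, the rates $\tilde O(T^{2/3})$ in $\ell_1$ \cite{NRRX} and $\tilde O(T^{1/3})$ in squared error \cite{LSS} are known. Collina, Lu, Noarov and Roth \cite{CLNR} proved the first optimal, which implies the same for the second. Our lower bound adapts their hard instance. Hu et al.\ \cite{HTY} used that instance to prove a tight recalibration bound for $k=1$ and regret of order $T^{1/3}$. Our version covers all dimensions and a range of regret levels.

\section{General Framework}

\subsection{The Setting}
Labels lie in a convex polytope $\Y\subseteq[0,1]^k$ of diameter at most $1$ in the Euclidean norm $\|\cdot\|$. The setting of \cite{LNPR} is $\Y=[0,1]$. After rescaling, the simplex on $k+1$ classes is another example. Fix $T\ge16$. In each round $t\in[T]$:
\begin{enumerate}
\item The Adversary reveals a context $\theta^t\in\Theta$.
\item The Learner announces a distribution over predictions in $\Y$.
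\item Knowing this distribution and the past, the Adversary picks a label $b^t\in\Y$.
\item The prediction $a^t$ is sampled, and both $a^t$ and $b^t$ are revealed.
\end{enumerate}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Y$. They are absolute for $\Y=[0,1]$, but the dependence on $k$ is exponential or worse. We write
\[M:=T^{k/(k+2)},\qquad H:=1+\lceil\log_4T\rceil .\]

\begin{definition}[Cells and Actions]
A \emph{cell} of depth $h\ge0$ is a closed dyadic cube $I\subseteq[0,1]^k$ of side $\rho_I=2^{-h}$ that meets $\Y$. An \emph{action} is a pair $z=(I,a)$, where $a$ is a vertex of the polytope $I\cap\Y$. Playing $z$ means predicting $a$.

At first only the cell $[0,1]^k$ is \emph{active}. Once actions of a depth-$h$ cell have been played $4^h$ times in total, the cell is \emph{retired} and the cells of depth $h+1$ inside it become active.
\end{definition}

At round $t$ the Learner chooses from the set $\A^t$ of actions of active cells. We write $z^t=(I^t,a^t)$ for her action and $\rho_t:=\rho_{I^t}$. The active cells always cover $\Y$. Their depths are at most $H$, since reaching depth $h\ge1$ requires $4^{h-1}\le T$. Each cell has $O(1)$ actions, since $I\cap\Y$ is defined by $O(1)$ inequalities. The next two lemmas hold for every sequence of plays.

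\begin{lemma}[Few Cells]\label{lem:few}
Only $O(M)$ cells are ever active, and $\sum_t\rho_t^2=O(M)$.
\end{lemma}
\begin{proof}
At most $\min(2^{kh},T4^{-h})$ cells of depth $h$ are retired. Use the first bound when $2^h\le T^{1/(k+2)}$ and the second otherwise. The two geometric sums total at most $2M+\frac43M$. Each retirement activates at most $2^k$ cells. Finally, each cell contributes at most $1$ to $\sum_t\rho_t^2$.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
Fix a constant $R\ge0$. For every $c\in\mathbb R^k$ and $h\ge 0$, at most $(2R+2)^k4^h$ rounds have $\rho_t=2^{-h}$ and $\dist(c,I^t)\le R\rho_t$. Consequently, for every $S\subseteq[T]$,
\[\sum_{t\in S}\rho_t^2\cdot1[\dist(c,I^t)\le R\rho_t]\le(2R+2)^k\sum_{h\ge0}\min(1,|S|4^{-h})=O(\ln(1+|S|)).\]
\end{lemma}
\begin{proof}
At most $(2R+2)^k$ cells of depth $h$ lie within distance $R2^{-h}$ of $c$, and each is played at most $4^h$ times. The rounds of depth $h$ in $S$ therefore contribute at most $4^{-h}\min((2R+2)^k4^h,|S|)$.
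\end{proof}

\subsection{General Algorithm}
Let $J$ be a finite set of objectives with a prior distribution $\pi$. Before playing round $t$, the Learner knows losses $\ell^t_j:\A^t\times\Y\to\mathbb R$ for $j\in J$, each affine in the label. We use an exponential form of the Adversary-Moves-First condition of \cite{LNPR}.

\begin{definition}[Admissible Losses]
The losses are \emph{admissible} if, in every round and for every distribution $y$ on the vertices of $\Y$, some $x\in\Delta\A^t$ satisfies $\E_{z\sim x,\,b\sim y}[\exp\ell^t_j(z,b)]\le1$ for all $j\in J$. Here $z$ and $b$ are independent.
\end{definition}

Let $L^t_j:=\sum_{s\le t}\ell^s_j(z^s,b^s)$ and $W^t:=\sum_j\pi_j\exp(L^t_j)$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Algorithm 1.} In each round $t$, observe $\theta^t$ and compute
\[x^t\in\mathop{\mathrm{argmin}}_{x\in\Delta\A^t}\ \max_{b\text{ a vertex of }\Y}\ \E_{z\sim x}\Big[\sum_{j\in J}\pi_j\exp\big(L^{t-1}_j+\ell^t_j(z,b)\big)\Big].\]
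Play $(I^t,a^t)\sim x^t$ and observe $b^t$. Retire $I^t$ if it has now been played $\rho_t^{-2}$ times.}}
\end{center}

\begin{theorem}\label{thm:frame}
For admissible losses, Algorithm 1 ensures $\E[W^T]\le1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\min_{j\in J'}L^T_j\le\ln\frac1{\delta\,\pi(J')}\qquad\text{for all nonempty }J'\subseteq J.
\end{equation}
\end{theorem}
\begin{proof}
By admissibility and von Neumann's minimax theorem, the finite game in round $t$ has value at most $W^{t-1}$. Its payoff is convex in $b$, so $x^t$ guarantees this bound against all $b\in\Y$. Thus $W^t$ is a supermartingale with $W^0=1$. By Markov's inequality, $W^T\le1/\delta$ with probability at least $1-\delta$. Finally, $W^T\ge\pi(J')\exp(\min_{j\in J'}L_j^T)$.
\end{proof}

Most of our objectives take the following form. A \emph{test} assigns, in each round, a vector $\lambda^t(I,a)\in\mathbb R^k$ to every action. It is \emph{flat on $I$} if $\lambda^t(I,\cdot)$ is constant. With $\lambda=\lambda^t(I,a)$, its loss is
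\begin{equation}\label{eq:loss}
\ell^t((I,a),b):=\langle\lambda,b-a\rangle-\tfrac14\|\lambda\|^2-\sqrt k\,\rho_I\|\lambda\|\cdot1[\lambda^t\text{ is not flat on }I].
\end{equation}

\begin{lemma}\label{lem:tests}
The losses of any finite family of tests are admissible.
\end{lemma}
\begin{proof}
Let $y$ have mean $q$. Choose an active cell $I\ni q$, and let $x$ be a distribution on its actions with $\E[a]=q$. This choice does not depend on the test. Write $b-a=(b-q)+(q-a)$. Since $\Y$ has diameter at most $1$, Hoeffding's lemma gives $\E_b e^{\langle\lambda,b-q\rangle}\le e^{\|\lambda\|^2/8}$ for each fixed $a$. If the test is not flat on $I$, we finish using $\langle\lambda,q-a\rangle\le\sqrt k\rho_I\|\lambda\|$. If it is flat, Hoeffding's lemma also gives $\E_a e^{\langle\lambda,q-a\rangle}\le e^{\|\lambda\|^2/8}$.
\end{proof}

\section{Multicalibration and Multicalibeating}

\paragraph{Setting} The Learner is given a finite family of groups $\G\subseteq2^\Theta$ and a finite family $\F$ of forecasters $f:\Theta\to D_f$, with each $D_f$ finite. Define the sets of rounds
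\[S_g:=\{t:\theta^t\in g\},\qquad S_{g,f,d}:=\{t\in S_g:f(\theta^t)=d\},\qquad S_g^v:=\{t\in S_g:a^t=v\}.\]
Let $\bar b(S)$ be the average label on $S$. Empty sets contribute zero to all sums. Our scores are cumulative, whereas those in \cite{LNPR} are averages.

\begin{definition}[Calibeating and Calibration Errors]
For $f\in\F$, $g\in\G$ and $p\in\{1,2\}$, let
\[\Beat(f,g):=\sum_{t\in S_g}\|a^t-b^t\|^2-\sum_{d\in D_f}\min_{c\in\Y}\sum_{t\in S_{g,f,d}}\|c-b^t\|^2,\qquad
\K_p(g):=\sum_v|S_g^v|\,\|\bar b(S_g^v)-v\|^p.\]
For $\Y=[0,1]$, partition $\Y$ into $n$ intervals $B^1_n,\dots,B^n_n$ of equal length. The predictions are \emph{$(\alpha,n)$-multicalibrated} if $|\sum_{t\in S_g}1[a^t\in B^i_n](b^t-a^t)|\le\alpha T$ for all $g\in\G$ and $i\in[n]$.
\end{definition}

The term subtracted in $\Beat(f,g)$ is the refinement score of $f$ on $g$. Thus $\Beat(f,g)/|S_g|$ is the quantity bounded by $\beta(f,g)$ in \cite{LNPR}.

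\begin{theorem}[Multicalibeating with Multicalibration]\label{thm:main}
Fix $\delta\in(0,1)$ and $n\ge1$. Against any Adversary, an instantiation of Algorithm 1 guarantees with probability at least $1-\delta$ that, for all $f\in\F$ and $g\in\G$:
\begin{enumerate}
\item[(a)] $\displaystyle\Beat(f,g)\le2\ln\frac{4|\F||\G|}\delta+O\Big(|D_f|\ln\Big(1+\frac{|S_g|}{|D_f|}\Big)\Big)$;
\item[(b)] $\K_2(g)=O\big(T^{k/(k+2)}\ln\ln T+\ln(|\G|/\delta)\big)$;
\item[(c)] $\K_1(g)=O\big(T^{(k+1)/(k+2)}+\sqrt{T\ln(|\G|/\delta)}\big)$;
\item[(d)] if $\Y=[0,1]$, the predictions are $(\alpha,n)$-multicalibrated with $\alpha=\big(6+\sqrt{\ln(8n|\G|/\delta)}\big)/\sqrt T$.
\end{enumerate}
\end{theorem}

The corresponding bound in \cite{LNPR} is $\alpha=\frac1{rn}+8\sqrt{\ln(2n|\G|(1+\sum_f|D_f|)/\delta)/T}$, where $r$ is a discretization parameter. It exceeds the bound in (d), so the gain in (a) costs nothing in their own measure of multicalibration.

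\begin{proof}
We use one family of tests for each part, each with total prior mass $1/4$. If (d) does not apply, its mass goes to the zero test. By Lemma~\ref{lem:tests} and Theorem~\ref{thm:frame}, we may assume \eqref{eq:master}. It holds for all $J'$ at once, so $J'$ may be chosen in hindsight.

\medskip\noindent\emph{Step 1: Calibeating.}
Let $Q_h:=\{i2^{-h}:1\le i\le2^h\}^k$. Let $\nu$ be the distribution that draws $h\in\{0,\dots,H\}$ with probability proportional to $2^{-h}$, and then a uniform point of $Q_h$. For nonempty $S\subseteq[T]$, take $h=\lceil\log_4|S|\rceil$ and let $c(S)$ be a point of $Q_h$ nearest to $\bar b(S)$. Then
\begin{equation}\label{eq:prior}
|S|\cdot\|c(S)-\bar b(S)\|^2\le k,\qquad\ln\frac1{\nu(c(S))}\le((k+1)h+1)\ln2=O(\ln(1+|S|)).
\end{equation}
For each $g$, each $f$ and each tuple $(c_d)_{d\in D_f}$ of points of $Q_H$, include the test
\[\lambda^t(I,a)=1[\theta^t\in g]\,(c_{f(\theta^t)}-a),\qquad\text{with prior mass }\frac1{4|\F||\G|}\prod_d\nu(c_d).\]
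Consider a round $t\in S_{g,f,d}$. Put $r=\|c_d-a^t\|$, and let $\ell^t$ be the realized loss of this test. By \eqref{eq:loss},
\begin{align}
\|a^t-b^t\|^2-\|c_d-b^t\|^2&=2\langle c_d-a^t,b^t-a^t\rangle-r^2\notag\\
&\le2\ell^t+2\sqrt k\rho_tr-\tfrac12r^2\notag\\
&\le2\ell^t+2k\rho_t^2\cdot1[r\le4\sqrt k\rho_t].\label{eq:charge}
\end{align}
Since $a^t\in I^t$, Lemma~\ref{lem:local} shows that the last term sums to $O(\ln(1+|S_{g,f,d}|))$ over $S_{g,f,d}$.

Now fix $f$ and $g$. Let $J'$ consist of their tests with $c_d=c(S_{g,f,d})$ whenever $S_{g,f,d}\ne\emptyset$. These tests share one cumulative loss. By \eqref{eq:master} and \eqref{eq:prior}, it is at most $\ln(4|\F||\G|/\delta)+O(\sum_d\ln(1+|S_{g,f,d}|))$. Also by \eqref{eq:prior}, the squared error of $c_d$ on a nonempty $S_{g,f,d}$ exceeds the minimum by at most $k$. Summing \eqref{eq:charge} over $S_g$ gives
\[\Beat(f,g)\le2\ln\frac{4|\F||\G|}\delta+O\Big(\sum_{d\in D_f}\ln(1+|S_{g,f,d}|)\Big).\]
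Concavity of the logarithm yields (a).

\medskip\noindent\emph{Step 2: Squared calibration.}
Let $U:=\{\pm2^{-h}e_i:0\le h\le H,\ i\in[k]\}$. For each $g$, and each assignment of vectors $u_z\in U$ to the actions $z$ of depth at most $H$, include the test $\lambda^t(z)=1[\theta^t\in g]\,u_z$. Give these tests equal mass.

Fix $g$, and let $Z$ be the set of actions played on $S_g$. By Lemma~\ref{lem:few}, $|Z|=O(M)$. For $z=(I,a)\in Z$, let $N_z$ count its plays on $S_g$, let $E_z$ be the sum of $b^t-a$ over those plays, and let $\mu_z:=\|E_z\|_\infty/N_z\le1$. Suppose $u_z$ has length $s$ and points along a largest coordinate of $E_z$, with the same sign. Then these plays contribute to the test's loss at least
\begin{equation}\label{eq:bin}
N_z\big(s\mu_z-\tfrac14s^2-\sqrt k\rho_Is\big)\ \ge\ N_z\big(s\mu_z-\tfrac12s^2\big)-k.
\end{equation}
Here we used $\sqrt k\rho_Is\le s^2/4+k\rho_I^2$ and $N_z\rho_I^2\le1$.

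If $\mu_z\ge2^{-H}$, choose $s\in[\mu_z/2,\mu_z]$. Otherwise choose $s=2^{-H}$, so that $s\ge\mu_z$ and $N_zs^2\le1$. In both cases \eqref{eq:bin} is at least $\frac38N_z\mu_z^2-k-1$. The tests for $g$ that make these choices on $Z$ have total mass $|U|^{-|Z|}/(4|\G|)$. By \eqref{eq:master},
\[\tfrac38\sum_{z\in Z}N_z\mu_z^2\le(k+1+\ln|U|)\,|Z|+\ln\frac{4|\G|}\delta .\]
Several actions may share a prediction, but Cauchy--Schwarz gives $\K_2(g)\le\sum_z\|E_z\|^2/N_z\le k\sum_zN_z\mu_z^2$. Since $|U|=O(\ln T)$, (b) follows.

\medskip\noindent\emph{Step 3: $\ell_1$ calibration.}
Repeat the construction of Step 2 with $U=\{\pm se_i:i\in[k]\}$, for the single length $s=\sqrt{(M+\ln(|\G|/\delta))/T}$. Now \eqref{eq:master} and \eqref{eq:bin} give
\[s\sum_{z\in Z}\|E_z\|_\infty\le\tfrac12s^2T+(k+\ln(2k))|Z|+\ln\frac{4|\G|}\delta=O(s^2T).\]
Since $\K_1(g)\le\sqrt k\sum_z\|E_z\|_\infty$, (c) follows.

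\medskip\noindent\emph{Step 4: Buckets.}
Put $\Gamma=\ln(8n|\G|/\delta)$ and $\eta=2\sqrt{\Gamma/T}$. Include the $2n|\G|$ tests $\lambda^t(I,a)=\pm\eta\,1[\theta^t\in g]\,1[a\in B^i_n]$, with equal mass. Such a test is flat on $I$ unless $I$ contains an endpoint of $B_n^i$, which happens for at most four cells of each depth. With $\tau=\sqrt{T/8}$, the sum of $\rho_t$ over all plays of these cells is at most
\[\sum_{h:\,2^h\le\tau}4\cdot4^h\cdot2^{-h}+\frac T\tau\le8\tau+\frac T\tau\le6\sqrt T.\]
By \eqref{eq:master} and \eqref{eq:loss}, the absolute bias on $g$ and $B^i_n$ is at most $\Gamma/\eta+\eta T/4+6\sqrt T=(6+\sqrt\Gamma)\sqrt T$.
\end{proof}

\begin{remark}[Expectation and Running Time]
Inequality \eqref{eq:master} always holds with $W^T$ in place of $1/\delta$, and $\E[\ln W^T]\le0$. So the bounds also hold in expectation with $\delta=1$, reading $|S_g|$ as $\E|S_g|$.

Although $J$ is exponentially large, the sum defining $W^t$ factors. In Step 1, each pair $(f,g)$ contributes a product over $d$ of sums with $|Q_H|=O(T^{k/2})$ terms. In Steps 2 and 3, each $g$ contributes a product over played actions of sums with $|U|$ terms. For fixed $\Y$, a round therefore takes $\mathrm{poly}(T,n,|\G|,\sum_f|D_f|)$ real operations and one linear program with $O(M)$ variables.
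\end{remark}

\section{Beyond the Brier Score}
For another loss, define $\Beat$ by substituting it for the squared error. First let $\Y=[0,1]$. For convex $\phi$ with a $1$-Lipschitz derivative, consider the loss
\[B_\phi(a,b):=\phi(b)-\phi(a)-\phi'(a)(b-a).\]
Every Lipschitz proper loss for binary labels has this form, up to scaling and adding a function of the label \cite{Savage}. This is the class studied in \cite{HTY}.

\begin{theorem}[Lipschitz Proper Losses]\label{thm:lip}
Let $\Phi$ be a finite family of such functions. With probability at least $1-\delta$, an instantiation of Algorithm 1 satisfies bounds (a)--(d) with $\delta/2$ in place of $\delta$, and also, for all $\phi\in\Phi$, $f\in\F$ and $g\in\G$,
\[\Beat_\phi(f,g)\le\ln\frac{2|\Phi||\F||\G|}\delta+O\Big(|D_f|\ln\Big(1+\frac{|S_g|}{|D_f|}\Big)\Big).\]
\end{theorem}

The log loss $-\sum_ib_i\ln a_i$ is not Lipschitz, but the argument applies after a change of coordinates.

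\begin{theorem}[Log Loss]\label{thm:log}
Let the labels be standard basis vectors in $\mathbb R^{k+1}$ and the predictions be probability vectors. The Learner can guarantee with probability at least $1-\delta$ that, for all $f\in\F$ and $g\in\G$,
\begin{align*}
\Beat_{\log}(f,g)&\le2\ln\frac{2|\F||\G|}\delta+O\Big(|D_f|\ln\Big(1+\frac{|S_g|}{|D_f|}\Big)\Big),\\
\sum_v|S_g^v|\,\mathrm{KL}\big(\bar b(S_g^v)\,\|\,v\big)&\le2\ln\frac{2|\G|}\delta+O\big(T^{k/(k+2)}\ln T\big).
\end{align*}
\end{theorem}

Both proofs are in Appendix~\ref{app:losses}.

\section{Lower Bounds}
Chen et al.\ \cite[Section 4]{CHJL} prove that, for the Brier and log losses, calibeating $|\F|$ forecasters with $D$ values each has worst-case expected error $\Omega(\log|\F|+D\log(T/D))$. This holds with no groups and no calibration requirement, and it matches Theorem~\ref{thm:main}(a). We now turn to (b) and (c). Assume that $\Y$ has nonempty interior in $\mathbb R^k$, and take $\G=\{\Theta\}$.

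\begin{theorem}\label{thm:lower}
There is $\gamma>0$, depending only on $\Y$, with the following property. For each integer $1\le m\le T$, there are a forecaster $f$ with $m$ values in $\Y$ and an i.i.d.\ Adversary, with labels among the vertices of $\Y$, such that every Learner with
\[R:=\E\sum_t\big(\|a^t-b^t\|^2-\|f(\theta^t)-b^t\|^2\big)\le\gamma\min\big(Tm^{-2/k},\ \sqrt{Tm}\;m^{-1/k}\big)\]
has $\E[\K_1(\Theta)]\ge\gamma\sqrt{Tm}$ and $\E[\K_2(\Theta)]\ge\gamma^2m$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}
Let $1\le\Lambda\le\mathrm{polylog}(T)$, and let $T$ be large. Consider a Learner who is given one forecaster $f$.
\begin{enumerate}
\item If she always guarantees $\E[\Beat(f,\Theta)]\le\Lambda|D_f|$, then on some instance $\E[\K_2]=\tilde\Omega(T^{k/(k+2)})$ and $\E[\K_1]=\tilde\Omega(T^{(k+1)/(k+2)})$.
\item If she always guarantees $R\le\Lambda$, however large $D_f$ is, then on some instance $\E[\K_2]=\tilde\Omega(\sqrt T)$ for $k=1$, and $\E[\K_2]=\tilde\Omega(T)$ for $k\ge2$.
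\end{enumerate}
\end{corollary}
\begin{proof}
Let $\gamma'>0$ be a small constant. For the first claim, note that $R\le\E[\Beat(f,\Theta)]$ and take $m=\lfloor\gamma'(T/\Lambda^2)^{k/(k+2)}\rfloor$. For the second, take $m=\lfloor\gamma'\sqrt{T/\Lambda}\rfloor$ if $k=1$, and $m=\lfloor\gamma'T/\Lambda\rfloor$ if $k\ge2$.
\end{proof}

The first claim shows that, given (a), the dependence on $T$ in (b) and (c) is optimal up to logarithmic factors. Its forecaster has polynomially many values, so it does not determine the rate of calibration alone. The second claim shows that no procedure that tracks an arbitrary reference predictor with logarithmic regret can achieve (b).

\appendix

\section{Beyond the Brier Score: Full Proofs}\label{app:losses}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
\emph{Defining the tests.} Take the tests of Theorem~\ref{thm:main}, tuned for $\delta/2$, and halve their masses. For each $\phi,f,g$ and each tuple $(c_d)$ in $Q_H$, add the test
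\[\lambda^t(I,a)=1[\theta^t\in g]\,\big(\phi'(c_{f(\theta^t)})-\phi'(a)\big),\qquad\text{with mass }\frac1{2|\Phi||\F||\G|}\prod_d\nu(c_d).\]

\noindent\emph{One round.} Fix $S=S_{g,f,d}$ and $c=c_d$. For $t\in S$, write $a=a^t$ and $\Delta=|\phi'(c)-\phi'(a)|$. Let $[a,c]$ denote the segment between $a$ and $c$, in either order. The function $\phi'$ is absolutely continuous, with $0\le\phi''\le1$ almost everywhere. Hence
\[\Delta=\int_{[a,c]}\phi''(s)\,ds,\qquad B_\phi(c,a)=\int_{[a,c]}|s-a|\,\phi''(s)\,ds\ge\int_{[a,c]}|\phi'(s)-\phi'(a)|\,\phi''(s)\,ds=\frac{\Delta^2}2.\]
Together with \eqref{eq:loss}, this gives
\[B_\phi(a,b^t)-B_\phi(c,b^t)=(\phi'(c)-\phi'(a))(b^t-a)-B_\phi(c,a)\le\ell^t+\xi_t,\]
where $\xi_t:=\rho_t\Delta-\frac12B_\phi(c,a)=\int_{[a,c]}\big(\rho_t-\frac12|s-a|\big)\phi''(s)\,ds$.

\medskip\noindent\emph{Summing the charges.} Let $P_\rho:=\{s\in[0,1]:|\phi'(s)-\phi'(c)|\le4\rho\}$. This is an interval with $\int_{P_\rho}\phi''\le8\rho$. If $\xi_t>0$, then $\Delta<4\rho_t$, and so $[a,c]\subseteq P_{\rho_t}$. In all cases, therefore,
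\[\xi_t\le\rho_t\int_{P_{\rho_t}}1[|s-a^t|\le2\rho_t]\,\phi''(s)\,ds.\]
By Lemma~\ref{lem:local}, for each $s$ the indicator equals $1$ in at most $\min(|S|,6\cdot4^h)$ rounds of $S$ with depth $h$. The charges $\xi_t$ at depth $h$ thus total at most $8\min(|S|4^{-h},6)$, and $\sum_{t\in S}\xi_t\le O(\ln(1+|S|))$.

The $B_\phi$-loss of $c(S)$ on $S$ exceeds the minimum by $|S|\,B_\phi(c(S),\bar b(S))$, which is at most $1/2$ by \eqref{eq:prior}. We conclude by applying \eqref{eq:master} to the tests with $c_d=c(S_{g,f,d})$ on nonempty level sets, as in Step 1 of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $K=k+1$, and let $\Y$ be the probability simplex in $\mathbb R^K$. Theorem~\ref{thm:frame} still applies, since its proof works for any polytope and any finite action sets. Square roots of vectors are taken coordinatewise.

\medskip\noindent\emph{Defining the cells.} Cells are now the dyadic cubes in $[0,1]^K$ that meet $\{\sqrt q:q\in\Y\}$, with the same retirement rule. Those of depth $h$ lie within distance $\sqrt K2^{-h}$ of the unit sphere, so by volume there are $O(2^{kh})$ of them. Hence Lemma~\ref{lem:few} holds as stated, and Lemma~\ref{lem:local} holds with $K$ in place of $k$.

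A cell $I$ with side $\rho$ and coordinatewise largest corner $u$ has a single action, which predicts $a_i=u_i^2/\|u\|^2>0$. If $\sqrt q\in I$, then $0\le u_i^2-q_i\le2\rho u_i$. A variance is at most the second moment about any point, so
\begin{equation}\label{eq:chi}
\sum_i\frac{(q_i-a_i)^2}{a_i}=\mathop{\mathrm{Var}}_{i\sim a}\Big[\frac{q_i}{a_i}\Big]\le\sum_ia_i\Big(\frac{q_i}{a_i}-\|u\|^2\Big)^2=\|u\|^2\sum_i\frac{(q_i-u_i^2)^2}{u_i^2}\le4K^2\rho^2.
\end{equation}
The left side is at least $\|\sqrt q-\sqrt a\|^2$, so $\dist(\sqrt a,I)\le2K\rho$.

\medskip\noindent\emph{Defining the losses.} For $c\in\Y$ with positive coordinates, put $r=\|\sqrt c-\sqrt a\|$ and
\[\ell_c(I,b):=\tfrac12\sum_ib_i\ln(c_i/a_i)+\tfrac12r^2-2K\rho r.\]
If the label has mean $q$ with $\sqrt q\in I$, then Cauchy--Schwarz and \eqref{eq:chi} give
\[\sum_iq_i\sqrt{c_i/a_i}=\sum_i\sqrt{a_ic_i}+\sum_i\frac{q_i-a_i}{\sqrt{a_i}}(\sqrt{c_i}-\sqrt{a_i})\le1-\tfrac12r^2+2K\rho r.\]
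Thus $\E_b[\exp\ell_c(I,b)]\le1$ for every $c$. Any family of such losses is therefore admissible, even when $c$ depends on the context or the cell. Moreover, the log loss of $a$ minus that of $c$ is
\begin{equation}\label{eq:logcharge}
2\ell_c+4K\rho r-r^2\ \le\ 2\ell_c+4K^2\rho^2\cdot1[\dist(\sqrt c,I)\le6K\rho].
\end{equation}

\noindent\emph{Defining the prior.} Let $\nu$ draw $s\in[T]$ with probability proportional to $1/(s(s+1))$, then draw uniformly a vector of nonnegative integers $(s_1,\dots,s_K)$ with sum $s$, and output $c_i=(s_i+1)/(s+K)$. For nonempty $S$, let $c(S)$ be the point obtained from the label counts on $S$. Then $\ln(1/\nu(c(S)))\le(k+2)\ln(1+|S|)$. The log loss of $c(S)$ on $S$ exceeds the minimum by at most $|S|\ln(1+K/|S|)\le K$.

Use two families of objectives, each of mass $1/2$ and each with zero loss outside its group $g$. The first is indexed by $(g,f,(c_d)_d)$ and has loss $\ell_{c_{f(\theta^t)}}$. The second is indexed by $(g,(c_I)_I)$, over cells of depth at most $H$, and has loss $\ell_{c_I}$ on cell $I$. Under the prior, $g$ and $f$ are uniform and the comparators are independent draws from $\nu$.

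\medskip\noindent\emph{Concluding.} For the first family, choose $c_d=c(S_{g,f,d})$ on nonempty level sets. Sum \eqref{eq:logcharge} over $S_g$, and apply \eqref{eq:master} and Lemma~\ref{lem:local}. This gives the calibeating bound.

The KL calibration error on $g$ equals the Learner's log-loss regret on $S_g$ to the best function of $a^t$. This is at most her regret to the best function of $I^t$. In the second family, choose $c_I=c(\{t\in S_g:I^t=I\})$ for each of the $O(M)$ cells played on $S_g$. By \eqref{eq:master} and \eqref{eq:logcharge}, that regret is at most $2\ln(2|\G|/\delta)+O(M\ln T)+4K^2\sum_t\rho_t^2$. Lemma~\ref{lem:few} bounds the last term by $O(M)$.
\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{The instance.} Let $q_0$ be the average of the vertices of $\Y$. Choose a set $\Theta$ of $m$ points in $\frac12(q_0+\Y)$ at pairwise distances at least $2\epsilon$, where $\epsilon=\gamma_0m^{-1/k}$ and $\gamma_0>0$ depends only on $\Y$. Each $q\in\Theta$ is the mean of an equal mixture $y_q$ of the uniform distribution on the vertices and some other distribution on the vertices. Under every $y_q$, the first coordinate therefore has variance at least some $\sigma^2\in(0,1]$ that depends only on $\Y$.

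In each round, independently draw $\theta^t$ uniformly from $\Theta$ and then $b^t\sim y_{\theta^t}$. Let $f(\theta)=\theta$. Then $R=\E\sum_t\|a^t-\theta^t\|^2$. Call round $t$ \emph{far} if $\|a^t-\theta^t\|\ge\epsilon$, and \emph{near} otherwise. For $\gamma\le\gamma_0^2/4$,
\begin{equation}\label{eq:far}
\E[\#\text{far rounds}]\le\frac R{\epsilon^2}\le\frac T4,\qquad\E\sum_{t\text{ far}}\|a^t-\theta^t\|\le\frac R\epsilon\le\frac\gamma{\gamma_0}\sqrt{Tm}.
\end{equation}
Each $v\in\Y$ is at distance less than $\epsilon$ from at most one point of $\Theta$.

\medskip\noindent\emph{Step 1: The noise is large.} Let $X_v^t:=\sum_{s\le t:\,a^s=v}(b_1^s-\theta_1^s)$ and $N^t:=\sum_v|X^t_v|$. Given the past, $\theta^t$ and $a^t$, the increment $b_1^t-\theta_1^t$ has mean zero. So $N^t$ is a submartingale. Put $V:=\E[N^T]$ and $w:=\max(1,4V/m)$.

Before round $t$, at most $N^{t-1}/w$ values $v$ have $|X_v^{t-1}|>w$. The context $\theta^t$ is uniform and independent of the past. Hence the probability that round $t$ is near and $|X^{t-1}_{a^t}|>w$ is at most $V/(wm)\le1/4$. By \eqref{eq:far}, the expected number of rounds with $|X^{t-1}_{a^t}|\le w$ is at least $T/2$.

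Let $\Psi(x)=x^2/(4w)$ for $|x|\le2w$, and $\Psi(x)=|x|-w$ otherwise. This function is convex and at most $|x|$. The conditional expected increment of $\sum_v\Psi(X_v^t)$ is always nonnegative. It is at least $\sigma^2/(4w)$ when $|X^{t-1}_{a^t}|\le w$, because the step has size at most $1\le w$. Therefore $V\ge\sigma^2T/(8w)$. For either value of $w$, using $m\le T$, this gives $V\ge\sigma^2\sqrt{Tm}/8$.

\medskip\noindent\emph{Step 2: Near rounds cannot cancel the noise.} For each $v$, let $s_v=-1$ if some $q\in\Theta$ has $\|q-v\|<\epsilon$ and $q_1<v_1$, and let $s_v=1$ otherwise. Then $s_{a^t}(\theta_1^t-a_1^t)\ge0$ in every near round. Writing $x_+=\max(x,0)$, we obtain
\[\Big\|\sum_{t:\,a^t=v}(b^t-v)\Big\|\ \ge\ (s_vX_v^T)_+-\sum_{t\text{ far}:\,a^t=v}\|a^t-\theta^t\|.\]
The signs are fixed in advance, so $\sum_vs_vX_v^T=\sum_ts_{a^t}(b_1^t-\theta_1^t)$ has mean zero. It follows that $\E\sum_v(s_vX^T_v)_+=V/2$. Summing over $v$ and using \eqref{eq:far},
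\[\E[\K_1(\Theta)]\ge\Big(\frac{\sigma^2}{16}-\frac\gamma{\gamma_0}\Big)\sqrt{Tm}\ge\gamma\sqrt{Tm}\]
for small enough $\gamma$. Finally, $\K_1^2\le T\K_2$ by Cauchy--Schwarz, so Jensen's inequality gives $\E[\K_2(\Theta)]\ge\gamma^2m$.
\end{proof}

\end{document}
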